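# Design-Based Shrinkage Intervals for Subgroup Effects in RCTs: Finite Sample Coverage and a Sharp Limit on Borrowing Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based confidence intervals for subgroup average treatment effects (ATEs) in randomized controlled trials (RCTs) usually treat each subgroup separately and rely on large samples. This article asks how short they can be when information is borrowed across disjoint subgroups. We require coverage, averaged over subgroups, to hold in finite samples for every set of potential outcomes. We evaluate length under a multilevel model with equal subgroup sizes, homoscedastic normal errors, and any distribution of standardized subgroup effects. We prove a lower bound for all designs and sample sizes. One randomized, non-explicit procedure attains it under complete randomization with equal allocation, as the number and size of the subgroups grow. The bound is always below the Wald length.

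For normal effects, there is a transition when the heterogeneity index $I^2$ equals $1/2$. Below it, halfway shrinkage is optimal, the bound is 50 to 71 percent of the Wald length, and conventional empirical Bayes intervals are too short to cover the finite population effects. A simple interval then attains the bound at any fixed subgroup size as the number of subgroups grows, provided the subgroups are balanced or their intercepts are known. Above the transition, the 95 percent bound is within 3 percent of the empirical Bayes length.

## 1. Introduction

Design-based methods hold the potential outcomes of an RCT fixed and draw all uncertainty from the random assignment. Schochet [1] extended these methods to baseline subgroups, proving a central limit theorem (CLT) for a fixed number of subgroups that grow with the sample. Two concerns raised in that article remain. Intervals for small subgroups are wide, and the evidence for their coverage comes from simulations.

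The usual remedy for wide intervals is to shrink the subgroup estimates toward each other using a multilevel model [2,3]. This requires the variance of each estimate. The design-based variance, however, contains a term for the heterogeneity of individual effects that cannot be identified [4]. An upper bound is safe for a Wald interval, but not for shrinkage. Overstating the noise leads an analyst to understate the variation in the true effects, and so to shrink too far. How much strength can be borrowed on the basis of randomization alone?

As a motivating example, consider 40 schools that each assign 10 of 20 students to treatment. Let $X_k$ be the difference in means in school $k$, and form the intervals

$$\left[\tfrac12\Big(X_k+\min_{j\ne k}X_j\Big),\ \tfrac12\Big(X_k+\max_{j\ne k}X_j\Big)\right].$$

Whatever the potential outcomes, these intervals cover at least 95 percent of the 40 school ATEs in expectation, and exactly 95 percent if ties cannot occur. They use no standard errors. They also shrink halfway regardless of the data, which appears wasteful when the schools look alike. We show that with many schools, under the usual normal model, no valid method does better in that case.

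This article has four results.

1. Intervals of this kind have finite sample average coverage under any known design (Theorem 1).
2. There is a lower bound on the length of every valid procedure under every design, when the data follow a multilevel model with normal errors and equal subgroup sizes (Theorem 2).
3. The bound is sharp for every distribution of standardized subgroup effects, as the number and size of the subgroups grow under complete randomization with equal allocation (Theorem 3).
4. For normal effects, halfway shrinkage attains the bound if and only if $I^2\le1/2$, where $I^2$ is the share of the variance of the estimates that the model attributes to subgroup effects [5] (Theorem 4).

Theorems 2 to 4 are the main contribution. The model is used only to evaluate length. The finite sample coverage results need no model, outcome bound, or moment condition.

Section 2 reviews earlier work. Section 3 presents the theorems, and Section 4 covers blocked and clustered designs. Section 5 compares the intervals numerically, and Section 6 concludes. Proofs are in the Supplementary Materials.

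## 2. Related work

Our framework is that of Schochet [1], which builds on results for post-stratification [6] and finite population CLTs [7]. The unidentified variance term can be bounded [8] or avoided by changing the estimand [9]. It is also known to obstruct estimation of the cross-site variance of finite population effects [10]. Finite sample intervals for a single ATE, such as those in [11], restrict the outcomes.

We draw most directly on two lines of work. First, we take the average coverage criterion from Armstrong et al. [12], who make the empirical Bayes intervals of Morris [2] robust to the distribution of effects. Their theory uses approximately normal estimates with consistent standard errors, which a design-based analysis cannot supply. Xie [13] studies nonparametric empirical Bayes intervals.

Second, Theorem 1 uses ideas from conformal inference. Zhang and Tuoto [14] develop conformal shrinkage intervals for small area means whose coverage is exact when the estimates are symmetric about their targets. Luo and Zhou [15] predict sums of unobserved labels in exchangeable groups by swapping the observed and unobserved halves of a group. Our order statistic interval rests on the same symmetry principle, which we do not claim as new. Its extension to general designs adapts the weighting in [16,17].

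To our knowledge, earlier work does not determine the shortest valid length for finite population subgroup effects. Our attainment argument has precedents in optimization over priors that agree with an observed marginal distribution [18], and in the use of dual solutions for partially identified effects [19].

## 3. Design-based subgroup intervals for non-clustered RCTs

Consider $n$ persons in $K$ disjoint, nonempty baseline subgroups. Let $G_{ik}$ indicate membership in subgroup $k$, which has size $n_k$. The assignment vector $\mathbf T\in\{0,1\}^n$ has a known distribution, $P(\mathbf t)$, that is fixed in advance. We call the design *balanced* if half of each subgroup is treated, using independent simple random samples. We assume throughout:

*(C1): Stable unit treatment values.* Person $i$ has fixed real potential outcomes $Y_i(1)$ and $Y_i(0)$, and we observe $y_i=Y_i(T_i)$.

The estimands are $\tau_k=n_k^{-1}\sum_iG_{ik}(Y_i(1)-Y_i(0))$. A procedure maps the data, and possibly auxiliary random numbers, measurably to sets $C_1,\dots,C_K\subset\mathbb R$. For $0<\alpha<1$, it is *design-valid* if

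$$\frac1K\sum_{k=1}^K\Pr(\tau_k\in C_k)\ge1-\alpha\quad\text{for all potential outcomes.}\tag{1}$$

We write $|C_k|$ for length (Lebesgue measure), $\bar\Phi=1-\Phi$ for the standard normal tail, and $z=\bar\Phi^{-1}(\alpha/2)$.

### 3.1. Mirror intervals

Let $f_i$ be known, fixed numbers, such as predictions of the outcome from baseline covariates. Define

$$X_k(\mathbf t)=\frac2{n_k}\sum_{i=1}^nG_{ik}(2t_i-1)\big(Y_i(t_i)-f_i\big),\tag{2}$$

and let $X_k=X_k(\mathbf T)$. In a balanced design, $X_k$ is the difference in mean adjusted outcomes.

Let $\mathbf t^{(k)}$ be $\mathbf t$ with all assignments in subgroup $k$ reversed, and let $\mathbf t^{(k,j)}$ reverse both $k$ and $j$. An assignment and its mirror image together reveal each potential outcome in the subgroup once, so

$$\tau_k=\tfrac12\big[X_k(\mathbf t)+X_k(\mathbf t^{(k)})\big].\tag{3}$$

It therefore suffices to predict the unobserved value $X_k(\mathbf T^{(k)})$. This is simplest under the following condition, which holds for balanced designs and for assignment by fair coins.

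*(C2): Reversal invariance.* $P(\mathbf t^{(k)})=P(\mathbf t)$ for all $\mathbf t$ and $k$.

For $r>0$, the *mirror interval* is

$$C_k=\big[\tfrac12(X_k+Q_k^-),\ \tfrac12(X_k+Q_k^+)\big],\tag{4}$$

where

$$Q_k^+=\inf\Big\{q:\ P(\mathbf T)+\sum_{j\ne k:\,X_j>q}P(\mathbf T^{(k,j)})\le rP(\mathbf T^{(k)})\Big\}.\tag{5}$$

We define $Q_k^-$ by replacing the infimum with a supremum and $X_j>q$ with $X_j<q$. Here, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Under (C2) with an integer $r<K$, these cutoffs are the $r$th largest and $r$th smallest estimates among the other subgroups.

**Theorem 1.** Assume (C1).

(a) For every design and all potential outcomes, $\sum_k\Pr(\tau_k\notin C_k)\le2r$. Thus, $r=\alpha K/2$ gives a design-valid procedure.

(b) Suppose also that (C2) holds and $r\le K/2$ is an integer. Then equality holds in (a) if $X_1,\dots,X_K$ are distinct with probability 1. With or without ties, the number $N^+$ of effects that lie above their intervals satisfies

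$$\Pr(N^+\ge j)\le\exp\left\{-\frac{(j-r)^2}{2(j+r)}\right\}\quad\text{for integers }j>r,$$

and the same bound holds for the number that lie below.

*Remark 1.* Under complete randomization, subgroup arm sizes are random. Reversing an unbalanced subgroup changes the treated total $n^1$, so (5) is infinite. To avoid this, divide the subgroups in advance into two *panels* of nearly equal size. Apply Theorem 1 within each, with $r$ equal to $\alpha/2$ times its number of subgroups. A panel with $N$ persons has the marginal design $P(\mathbf t)=\binom{n-N}{n^1-\sum_it_i}/\binom n{n^1}$.

*Remark 2.* The width can reflect subgroup size. Under (C2), fix a center $a$, and let $Q_k$ be the $r$th largest of $\sqrt{n_j}\,|X_j-a|$ for $j\ne k$. By Lemma A1, the intervals $(X_k+a)/2\pm Q_k/(2\sqrt{n_k})$ have at most $r$ expected misses. Taking $r=1$ gives bounded 95 percent intervals once $K\ge20$.

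*Remark 3.* Averaging over subgroups is needed, for the reason identified by Bahadur and Savage [20]. Consider a balanced design and any non-randomized procedure whose sets are always bounded. Pick one person $i_k$ in each subgroup, set $Y_{i_k}(1)=M_k$, and set all other potential outcomes to zero. When $i_k,\dots,i_K$ are all controls, the data do not depend on $M_k,\dots,M_K$. We can thus choose $M_1,M_2,\dots$ in turn so that $\tau_k=M_k/n_k\notin C_k$ at every such assignment.

Subgroup $K$ is then missed at least half the time, and the expected number of misses is at least $1-2^{-K}$. Hence, 95 percent coverage is impossible for each subgroup separately, and requires $K\ge20$ on average.

The order statistic interval can also be used with ratio estimators.

**Corollary 1.** Fix $K$ and an integer $1\le r\le K/2$. Suppose that for nonrandom $\sigma_k>0$, the errors $(\hat\tau_k-\tau_k)/\sigma_k$ converge jointly to independent standard normal variables. Then the order statistic form of (4), computed from the $\hat\tau_k$, has average coverage converging to exactly $1-2r/K$.

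This hypothesis is the conclusion of Theorem 1 and Corollary 1 in [1], which allow for covariate adjustment and unequal allocation. The unidentified variance term causes no over-coverage here.

### 3.2. A lower bound on length

We evaluate length under the standard multisite model with fixed intercepts and random effects [3]. Each subgroup has $m$ members, and for person $i$ in subgroup $k$,

$$y_i=\mu_k+(T_i-\tfrac12)\theta_k+e_i.\tag{6}$$

The errors $e_i$ are *iid* $N(0,\sigma^2)$. With $V=4\sigma^2/m$, the standardized effects $\theta_k/\sqrt V$ are *iid* from an arbitrary distribution $H$. The errors, effects, and assignments are independent. In a balanced design, the Wald interval with known $\sigma$ has length $2z\sqrt V$, and the standardized estimates have distribution $F=H*N(0,1)$.

In the finite population, the variance of a standardized estimate may be any $v\in[0,1]$, depending on the heterogeneity of individual effects. We therefore consider every explanation of $F$ by a true effect $\zeta$ and a variance $v$. For any distribution $F$ on $\mathbb R$, let $\mathcal I(F)$ be the set of distributions $\Gamma$ of $(\zeta,v)\in\mathbb R\times[0,1]$ for which

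$$Z=\zeta+\sqrt v\,\xi\sim F,$$

where $\xi$ is an independent standard normal variable.

A *rule* is a measurable function $\psi:\mathbb R^2\to[0,1]$, where $\psi(x,u)$ is the probability of including $u$ in the set when $Z=x$. Its expected length at $x$ is $\lambda_\psi(x)=\int\psi(x,u)\,du$. Define

$$L_\alpha(F)=\sup_{\Gamma\in\mathcal I(F)}\ \inf\Big\{\int\lambda_\psi\,dF:\ E_\Gamma\,\psi(Z,\zeta)\ge1-\alpha\Big\},\tag{7}$$

with $L_\alpha(F)=0$ if $\mathcal I(F)$ is empty.

**Theorem 2.** (a) For every design, every $K$ and $m$, and every design-valid procedure, model (6) implies

$$E\Big[\frac1K\sum_k|C_k|\Big]\ge\sqrt V\,L_\alpha(F),\qquad F=H*N(0,1).$$

More generally, let $B$ be a set of subgroups chosen using the data and the auxiliary random numbers. If $\delta=E(\#B)/K<1-\alpha$, then

$$E\Big[\frac1K\sum_{k\notin B}|C_k|\Big]\ge\sqrt V\,L_{\alpha+\delta}(F).\tag{8}$$

(b) For every distribution $F$, $L_\alpha(F)$ is continuous in $\alpha\in(0,1)$, and $L_\alpha(F)<2z$.

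*Remark 4.* The bound holds even if $H$, $\sigma$, and the $\mu_k$ are known. For each $\Gamma\in\mathcal I(F)$, the proof constructs finite populations whose observed data have exactly the distribution in (6), at every assignment. No design or individual-level analysis can distinguish them.

*Remark 5.* The bound also holds in probability. Suppose that $H$ is fixed and the average length is at most $\ell\sqrt V$ with probability tending to 1. Let $B$ contain all subgroups when this event fails, and none otherwise. Then (8) and continuity give $\ell\ge L_\alpha(F)$.

### 3.3. Attaining the bound

We now use the subgroup difference in means, $\hat\tau_k=\bar y_k^1-\bar y_k^0$, with random arm sizes $n_k^1$ and $n_k^0$. Let $se_k^2=s_k^2(1)/n_k^1+s_k^2(0)/n_k^0$, where $s_k^2(t)$ is the sample variance in arm $t$. Define $\hat Z_k=\hat\tau_k/se_k$ and

$$D_k=\max_{t\in\{0,1\}}\frac{\max_{i:\,G_{ik}=1,\,T_i=t}(y_i-\bar y_k^t)^2}{\sum_{i:\,G_{ik}=1,\,T_i=t}(y_i-\bar y_k^t)^2}.$$

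The statistic $D_k$ is a sample version of the Lindeberg ratio.

Fix $\kappa\in(0,1/2)$. Call a subgroup *degenerate* if $n_k^1/n_k\notin[\kappa,1-\kappa]$, or if either arm has fewer than two distinct outcomes. For such subgroups, set $D_k=1$ and $\hat Z_k=0$. The average length in standard error units is $\Lambda=K^{-1}\sum_k|C_k|/se_k$, with the sum taken over nondegenerate subgroups.

We use three further conditions. The first holds for complete randomization, Bernoulli trials with a common assignment rate, and designs stratified by subgroup.

*(C3)* Given the arm sizes, the treated members of the subgroups are independent simple random samples.

*(C4)* As $K\to\infty$, $K^{-1}\sum_kD_k\xrightarrow{p}0$.

*(C5)* As $K\to\infty$, the empirical distribution of the $\hat Z_k$ converges weakly in probability to a distribution $F$ on $\mathbb R$.

**Theorem 3.** There is a randomized procedure, depending only on $\alpha$ and $\kappa$, with the following properties.

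(a) Under (C1) and (C3), it is design-valid for every $K$ and all subgroup sizes.

(b) Under (C4) and (C5), $\Lambda\le L_\alpha(F)+o_p(1)$.

(c) Suppose that (6) holds with fixed $H$, half the sample is treated by complete randomization, and $K,m\to\infty$ at any relative rates. Then $\Lambda\xrightarrow{p}L_\alpha(F)$ for $F=H*N(0,1)$. No design-valid procedure has $\Pr(\Lambda\le\ell)\to1$ for any $\ell<L_\alpha(F)$.

*Remark 6.* Part (b) uses no outcome model. Together with Theorem 2(b), it shows that under (C4) and (C5), finite sample validity is compatible with a limiting length strictly below the Wald value, $2z$.

*Remark 7.* The procedure does not need a Lindeberg condition for validity because violations are detectable on average. A person who dominates a subgroup's potential outcomes in one arm is assigned to that arm with probability at least $\kappa$. The observed $D_k$ therefore bound the share of subgroups in which the normal approximation fails.

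*Remark 8.* Theorem 3 is an existence result. Its constants come from a compactness argument, its sets need not be intervals, and it returns the whole line when $K$ is small or its checks fail. We do not propose it for applications.

### 3.4. Normal subgroup effects

Suppose that $\theta_k\sim N(\bar\theta,A)$ in (6), with $A\ge0$. Let $I^2=A/(A+V)$ and $\omega^2=1/(1-I^2)$, so that $F$ is normal with variance $\omega^2$. With known parameters, the conventional empirical Bayes interval is

$$\bar\theta+I^2(X_k-\bar\theta)\pm z\sqrt{VI^2}.\tag{9}$$

**Theorem 4.** (a) If $I^2\le1/2$, then $L_\alpha(F)=z\omega$.

(b) If $I^2>1/2$, then $L_\alpha(F)<z\omega$ and

$$2z\sqrt{I^2}\le L_\alpha(F)\le2z'\sqrt{I^2},$$

where $z'$ solves $2\bar\Phi(z')+\bar\Phi\big(z'\sqrt{I^2/(1-I^2)}\big)=\alpha$. For $\alpha=.05$, $L_\alpha(F)\le1.03\times2z\sqrt{I^2}$.

(c) Fix $m$ and the model parameters $\sigma$, $\bar\theta$, and $A$, and let $K\to\infty$. The average length of the level $1-\alpha$ mirror intervals converges in probability to $z\omega\sqrt V$ in either of these settings:

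- the design is balanced and $f_i=0$;
- half the sample is treated by complete randomization, the panels of Remark 1 are used, and $f_i=\mu_k$ in subgroup $k$.

Thus, in these settings, the mirror intervals attain the bound if and only if $I^2\le1/2$.

*Remark 9.* The least favorable populations in (a) are ordinary ones. Each person's two errors are bivariate normal with correlation $I^2/(1-I^2)$. At this correlation, the observed and mirror estimates are independent. By (3), the data then reveal one half of $\tau_k$ and say nothing subgroup-specific about the other. The required correlation exceeds 1 when $I^2>1/2$, which explains the transition.

## 4. Blocked and clustered designs

Theorem 1(a) does not restrict the design. The question for blocked and clustered RCTs is whether the intervals are finite.

### 4.1. Blocked RCTs

Suppose that blocks are nested in subgroups and that each block independently treats a random half of its members. Then (C2) holds, and the order statistic intervals apply. This includes matched pairs, even when a subgroup is a single pair and the usual variance estimator is undefined.

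If blocks cut across subgroups, the panels of Remark 1 can be used. The marginal design is then a product over blocks of the expression given there. Coverage still holds, but we have not studied length in this case.

### 4.2. Clustered RCTs

For subgroups defined by a cluster characteristic, (C2) holds if clusters are assigned by fair coins. It also holds if a random half of the clusters is treated independently in each subgroup. Unequal cluster sizes do not affect coverage because (2) divides by the fixed size $n_k$.

An individual-level subgroup that shares clusters with other subgroups cannot be reversed alone. In that case, (4) is the whole line, and our method is uninformative.

## 5. Numerical comparison

Table 1 is calculated from Theorem 4 and involves no simulation. Its last column gives the average coverage of (9) for the $\tau_k$ in the populations of Remark 9, under a balanced design. There, the error of the shrunken estimate is centered normal with variance $V\omega^2[(I^2-\frac12)^2+\frac14]$. The coverage is therefore $1-2\bar\Phi\big(z\sqrt{u/(\frac12-u)}\big)$, where $u=I^2(1-I^2)$.

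**Table 1.** Lengths relative to the Wald interval at the 95 percent level, and empirical Bayes (EB) coverage.

| $I^2$ | Shortest valid length | Mirror length | EB length | EB coverage |
|---|---|---|---|---|
| 0 | .500 | .500 | 0 | 0 |
| .10 | .527 | .527 | .316 | .64 |
| .25 | .577 | .577 | .500 | .87 |
| .50 | .707 | .707 | .707 | .95 |
| .75 | .866 to .892 | 1.000 | .866 | n/a |
| .90 | .949 to .977 | 1.581 | .949 | n/a |

The interval (9) is correct for the model parameter $\theta_k$. When heterogeneity is low, however, it can badly under-cover the ATE for the persons in the study. By Theorem 2, no other interval of the same average length can repair this. Conversely, mirror intervals are longer than Wald intervals when $I^2>.75$, so they are best suited to low or moderate heterogeneity.

## 6. Conclusions

This article determined how far subgroup intervals can be shortened under a standard multilevel benchmark, while keeping finite sample average coverage for all potential outcomes. The answer is the length in (7), which accounts for the unidentified heterogeneity of individual effects. With normal effects and $I^2\le1/2$, halfway shrinkage is optimal, and in balanced designs it can be implemented using only the ordered subgroup estimates.

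The results have limits. Coverage is averaged over disjoint subgroups, so it does not extend to a subgroup selected for its extreme estimate. The lower bound uses normal errors and equal subgroup sizes. Apart from the cases in Theorem 4(a) and (c), we showed that it is attained only as subgroup sizes grow, and by a non-explicit procedure. A practical optimal procedure for high heterogeneity remains to be found.

# Supplementary Materials

## A. Proofs of Theorem 1 and Corollary 1

**Lemma A1.** Let $S_k(\mathbf t)$ be real scores, where $S_k$ depends only on the assignments in subgroup $k$. Define $Q_k^+$ by (5), with $S_j(\mathbf T)$ in place of $X_j$. Then $\sum_k\Pr(S_k(\mathbf T^{(k)})>Q_k^+)\le r$.

*Proof.* Say that $k$ is *flagged* at $\mathbf u\in\{0,1\}^n$ if

$$\sum_{j:\,S_j(\mathbf u)\ge S_k(\mathbf u)}P(\mathbf u^{(j)})\le rP(\mathbf u).$$

Applying this inequality to the flagged subgroup with the smallest score gives

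$$\sum_{k\text{ flagged at }\mathbf u}P(\mathbf u^{(k)})\le rP(\mathbf u).\tag{A.1}$$

Suppose that $S_k(\mathbf t^{(k)})>Q_k^+$ at assignment $\mathbf t$. Then the inequality in (5) holds for some $q<S_k(\mathbf t^{(k)})$. For $\mathbf u=\mathbf t^{(k)}$, we have $\mathbf u^{(k)}=\mathbf t$. For $j\ne k$, we also have $\mathbf u^{(j)}=\mathbf t^{(k,j)}$ and $S_j(\mathbf u)=S_j(\mathbf t)$. Hence, $k$ is flagged at $\mathbf u$. The sum in the lemma is therefore at most

$$\sum_k\sum_{\mathbf t}P(\mathbf t)\,1\{k\text{ flagged at }\mathbf t^{(k)}\}=\sum_{\mathbf u}\ \sum_{k\text{ flagged at }\mathbf u}P(\mathbf u^{(k)})\le r,$$

by (A.1). ∎

### A.1. Proof of Theorem 1

By (3), $\tau_k$ exceeds the upper endpoint exactly when $X_k(\mathbf T^{(k)})>Q_k^+$. Part (a) follows by applying Lemma A1 to $X_k$ and to $-X_k$.

For (b), $Q_k^+$ depends only on the other subgroups. Thus, (C2) gives

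$$\Pr\big(X_k(\mathbf T^{(k)})>Q_k^+\big)=\Pr(X_k>Q_k^+).$$

Without ties, exactly $r$ subgroups have $X_k>Q_k^+$. The lower side is the same. The two kinds of misses are disjoint because $Q_k^-\le Q_k^+$ when $r\le K/2$. This proves equality.

For the tail bound, we may take $j\le K$. Condition on $\mathbf T$ up to subgroup reversals. Each subgroup then has two fixed values, and independent fair coins decide which one is observed. Rank the $2K$ values, breaking ties in a fixed way, and consider the largest $j+r$.

Let $x$ be the $(r+1)$th largest observed value, so that $Q_k^+\ge x$ for all $k$. If $N^+\ge j$, then at least $j$ unobserved values exceed $x$. If the top $j+r$ contained $r+1$ observed values, they would also contain these $j$ values, which is impossible. Hence, the unobserved values outnumber the observed ones among the top $j+r$ by at least $j-r$.

Subgroups with both values in this set contribute zero to the difference in counts. The difference is thus a sum of at most $j+r$ independent signs, and Hoeffding's inequality gives the bound. ∎

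### A.2. Proof of Corollary 1

A miss on a given side is determined by which $\hat\tau_j$ lie beyond $2\tau_k-\hat\tau_k$. It is thus a union of at most $2^{K-1}$ disjoint convex sets in the standardized errors. Weak convergence to a distribution with a density is uniform over convex Borel sets [21]. Up to $o(1)$, we may therefore take the errors to be exactly independent and normal. Replacing $\hat\tau_k$ with $2\tau_k-\hat\tau_k$ then preserves the joint distribution, and there are no ties. The equality argument in A.1 applies. ∎

## B. Proof of Theorem 2

### B.1. The lower bound

Fix $\Gamma\in\mathcal I(F)$. Draw $(\zeta_k,v_k)$ *iid* from $\Gamma$, and draw $a_i,b_i$ *iid* $N(0,1)$, independently of each other and of $\mathbf T$. For person $i$ in subgroup $k$, set

$$Y_i(t)=\mu_k+(t-\tfrac12)\sqrt V\zeta_k+\sigma\sqrt{v_k}\,a_i+(2t-1)\sigma\sqrt{1-v_k}\,(b_i-\bar b_k),\tag{B.1}$$

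where bars denote subgroup means. Then $\tau_k=\sqrt V\zeta_k$ exactly.

Let $a_i'=(2T_i-1)a_i$. These variables are *iid* standard normal and independent of $\mathbf T$ and the other draws. Define

$$x_i=(2T_i-1)(y_i-\mu_k)=\tfrac12\sqrt V\zeta_k+\sigma\sqrt{v_k}\,a_i'+\sigma\sqrt{1-v_k}\,(b_i-\bar b_k).$$

The observed data are in one-to-one correspondence with $\mathbf T$, the statistics $Z_k=2\bar x_k/\sqrt V$, and the residual vectors $\mathbf d_k=(x_i-\bar x_k)_{i:G_{ik}=1}$. Since $2\sigma/\sqrt V=\sqrt m$,

$$Z_k=\zeta_k+\sqrt{v_k}\,\sqrt m\,\bar a_k'\sim F.$$

Given $\mathbf T$ and all $(\zeta_k,v_k,\bar a_k')$, the $\mathbf d_k$ are independent and centered normal. Their covariance is

$$[v_k+(1-v_k)]\,\sigma^2(\mathbf I-\mathbf 1\mathbf 1'/m),$$

which does not depend on the conditioning variables. It follows that $\mathbf T$, the $\mathbf d_k$, and the pairs $(Z_k,\zeta_k)$ are mutually independent. It also follows that the data have the same distribution for every $\Gamma\in\mathcal I(F)$. The choice $v=1$, $\zeta\sim H$ gives model (6).

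Now take a design-valid procedure, and replace $C_k$ with the empty set for $k\in B$. Since (1) holds for each realization of (B.1), the modified sets have average coverage at least $1-\alpha-\delta$ under (B.1).

Let $\psi_k(x,u)$ be the probability that the modified $C_k$ contains $\sqrt Vu$ when $Z_k$ is set to $x$ and all other inputs are integrated out. These inputs are independent of $(Z_k,\zeta_k)$. Hence, $\psi=K^{-1}\sum_k\psi_k$ satisfies $E_\Gamma\psi(Z,\zeta)\ge1-\alpha-\delta$. By Tonelli's theorem, the left side of (8) equals $\sqrt V\int\lambda_\psi\,dF$. This is at least $\sqrt V$ times the infimum in (7) at level $\alpha+\delta$. Taking the supremum over $\Gamma$ proves (a). ∎

### B.2. Continuity and comparison with the Wald length

The Wald rule $1\{|x-u|\le z\}$ is feasible for every $\Gamma$, so $L_\alpha(F)$ is finite. Mixing rules shows that the infimum in (7) is convex in $\alpha$. Its supremum is then convex and finite, and hence continuous on $(0,1)$.

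For the strict inequality, we use unequal tails as in Pratt [22]. Choose $u_0$ with $F([u_0,u_0+z])>0$, and $0<a<z<b$ with $\bar\Phi(a)+\bar\Phi(b)=\alpha$. Use the Wald rule for $u\le u_0$. For $u>u_0$, include $u$ when $u-a\le x\le u+b$.

This rule has coverage at least $1-\alpha$ at every $(\zeta,v)$ with $v\le1$. Relative to the Wald rule, it saves an expected length of at least

$$(z-a)F([u_0,\infty))-(b-z)F((u_0+z,\infty)).$$

As $a\uparrow z$, $(b-z)/(z-a)\to1$. The saving is therefore positive for $a$ near $z$. ∎

## C. Proof of Theorem 3

The proof has three steps. We first bound noncoverage in the normal problem by the expectation of an observable quantity. We then transfer this bound to every finite population. Finally, we use the data to choose among countably many such bounds.

Let $\Theta=[-\infty,\infty]\times[0,1]$. In this section, $\psi$ denotes a continuous rule with compact support, extended by zero to infinite arguments. Also, $h$ denotes a real continuous function on $[-\infty,\infty]$. The function

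$$M_{\psi,h}(\zeta,v)=E\big[1-\psi(\zeta+\sqrt v\xi,\zeta)-h(\zeta+\sqrt v\xi)\big]$$

is continuous on the compact set $\Theta$. We call $(\psi,h)$ a *certificate* if $\max_\Theta M_{\psi,h}<0$.

### C.1. Existence of nearly optimal certificates

**Lemma C1.** For every $F$ and $\ell>L_\alpha(F)$, there is a certificate with $\int h\,dF<\alpha$ and $\int\lambda_\psi\,dF<\ell$.

*Proof.* By continuity, choose $\alpha'<\alpha$ and $\ell'<\ell$ with $L_{\alpha'}(F)<\ell'$. Let $\mathcal S$ be the convex set of pairs $(\psi,h)$ with $\int\lambda_\psi\,dF\le\ell'$ and $\int h\,dF=0$. We claim that every distribution $\Gamma$ on $\Theta$ satisfies

$$\inf_{\mathcal S}\int M_{\psi,h}\,d\Gamma\le\alpha'.\tag{C.1}$$

If $Z$ does not have distribution $F$ under $\Gamma$, then some $h$ has $\int h\,dF=0$ and $E_\Gamma h(Z)>0$. Taking $\psi=0$ and large multiples of $h$ makes the infimum $-\infty$.

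Otherwise, $\Gamma\in\mathcal I(F)$. By (7), some measurable rule has coverage at least $1-\alpha'$ and expected length below $\ell'$. Let $\nu$ be the sum of $F\otimes\text{Lebesgue}$ and the distribution of $(Z,\zeta)$. Continuous functions with compact support are dense in $L^1(\nu)$, and truncating them to $[0,1]$ does not increase their distance from a rule. Approximating the rule in this way and taking $h=0$ proves (C.1).

We now use the minimax theorem [23]. It allows the maximum over a compact convex set to be interchanged with the infimum over a convex set, for a function that is affine in both arguments and continuous in the first. The distributions on $\Theta$ are weakly compact, so (C.1) gives

$$\inf_{\mathcal S}\max_\Theta M_{\psi,h}\le\alpha'.$$

Choose $c\in(\alpha',\alpha)$ and $(\psi,h)\in\mathcal S$ with $\max_\Theta M_{\psi,h}<c$. Then $(\psi,h+c)$ is the required certificate. ∎

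### C.2. A bound for every finite population

Consider one subgroup with fixed arm sizes, and omit the subscript $k$. For an independent uniform variable $U$ on $(0,1)$, define

$$C^\psi=\{u:\psi(\hat Z,u/se)>U\},$$

with $C^\psi=\emptyset$ if the subgroup is degenerate.

**Lemma C2.** For each certificate, there is a positive integer $J$ such that

$$\Pr(\tau\notin C^\psi)\le E[h(\hat Z)+JD]\tag{C.2}$$

under simple random assignment, for all subgroup sizes, arm sizes, and potential outcomes.

*Proof.* Otherwise, for each $J$ there is a population that violates (C.2). Let $N$ be its size and $N^1,N^0$ its arm sizes. Along this sequence, $E(D)\le(1+\sup|h|)/J\to0$.

The probability of degeneracy therefore tends to zero. Eventually, $N^t/N\ge\kappa$ for both arms and neither potential outcome is constant. Since $D\ge1/N$, we also have $N\to\infty$.

We first show that the Lindeberg condition holds. Fix $t$, let $S^2(t)$ be the population variance of $Y_i(t)$ with divisor $N-1$, and put

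$$a_i(t)=\frac{Y_i(t)-\bar Y(t)}{\sqrt{N-1}\,S(t)}.$$

These values sum to zero and their squares sum to 1. Their mean $\bar a$ in arm $t$ satisfies $E(\bar a^2)\le1/[N^t(N-1)]$.

The person $i^*$ with the largest $|a_i(t)|$ is in arm $t$ with probability at least $\kappa$. On that event, $D\ge(a_{i^*}(t)-\bar a)^2$, because the sum of squared deviations in the arm is at most 1. Since $D$ and $\bar a$ tend to zero in probability, $\max_i|a_i(t)|\to0$.

Next, the sum of $a_i^2(t)$ over arm $t$ has mean $N^t/N$ and variance at most $\sum_ia_i^4(t)\to0$. Also, $N^t\bar a^2\xrightarrow{p}0$. Thus, $s^2(t)/S^2(t)\xrightarrow{p}1$, and $se/s_*\xrightarrow{p}1$ for $s_*^2=S^2(1)/N^1+S^2(0)/N^0$.

We can write $(\hat\tau-\tau)/s_*=\sum_iT_ic_i$, where

$$c_i=\frac1{s_*}\left[\frac{Y_i(1)-\bar Y(1)}{N^1}+\frac{Y_i(0)-\bar Y(0)}{N^0}\right].$$

Here, $\sum_ic_i=0$ and $\max_i|c_i|\le\kappa^{-1/2}\sum_t\max_i|a_i(t)|\to0$. By Neyman's formula [4], the variance of this sum is $v_J=1-S_\tau^2/(Ns_*^2)\in[0,1]$, where $S_\tau^2$ is the variance of the individual effects.

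Pass to a subsequence on which $v_J\to v$ and $\tau/s_*\to\zeta\in[-\infty,\infty]$. Hájek's CLT [24,7] states that a standardized sample total is asymptotically normal if the sampling fraction stays away from 0 and 1 and $\max_ic_i^2/\sum_ic_i^2\to0$. This applies when $v>0$, because $\sum_ic_i^2\ge v_J$. When $v=0$, the sum tends to zero in probability. In both cases,

$$(\hat Z,\tau/se)\xrightarrow{d}(\zeta+\sqrt v\xi,\zeta)\quad\text{in }[-\infty,\infty]^2.$$

Consequently, $\Pr(\tau\notin C^\psi)-Eh(\hat Z)\to M_{\psi,h}(\zeta,v)<0$. A violation of (C.2) makes this difference positive, which is a contradiction. ∎

### C.3. The procedure

For each positive integer $R$, the certificates with $\psi$ supported in $[-R,R]^2$ form a separable metric space in the supremum norm. Take a countable dense subset for each $R$, and list their union as $(\psi_j,h_j)$, with constants $R_j$ and $J_j$. For fixed $R$, both integrals in Lemma C1 are continuous in this norm. Hence, that lemma holds with a certificate from the list.

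Let $b_j=1+\sup|h_j|+J_j+2R_j$. Let $j_K\ge0$ be the largest integer with $\sum_{j\le j_K}b_j\le\alpha K^{1/4}$, so that $j_K\to\infty$. For $j\le j_K$, form the sets $C_k^{\psi_j}$ using independent uniform variables $U_1,\dots,U_K$, and compute

$$A_j=\frac1K\sum_k\big[h_j(\hat Z_k)+J_jD_k\big].$$

Call $j$ *eligible* if $A_j\le\alpha(1-K^{-1/4})$. The procedure reports the sets from the eligible $j$ with the smallest $\Lambda$. If none is eligible, it reports the whole line for every subgroup.

*Proof of (a).* Condition on the arm sizes, and let $W_j$ be the fraction of subgroups missed by rule $j$. By (C3) and Lemma C2, $W_j-A_j$ is an average of $K$ independent terms with nonpositive means and absolute values at most $b_j$. Hence, $E(W_j-A_j)_+\le b_j/\sqrt K$. The fraction missed by the reported sets is at most

$$\alpha(1-K^{-1/4})+\sum_{j\le j_K}(W_j-A_j)_+,$$

whose expectation is at most $\alpha$.

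*Proof of (b).* Fix $\ell>L_\alpha(F)$, and choose $j$ as in Lemma C1. By (C4) and (C5), $A_j\xrightarrow{p}\int h_j\,dF<\alpha$. Thus, $j$ is eligible with probability tending to 1.

Given the data, the value of $\Lambda$ for rule $j$ has variance at most $b_j^2/K$ and mean at most $K^{-1}\sum_k\lambda_{\psi_j}(\hat Z_k)$. Since $\lambda_{\psi_j}$ is bounded and continuous, this average converges in probability to a number below $\ell$. The reported sets therefore have $\Pr(\Lambda\le\ell)\to1$.

*Proof of (c).* Under (6), the subgroup statistics are identically distributed, and they are independent given the arm sizes. As $m\to\infty$, we have $n_k^1/m\xrightarrow{p}1/2$, $se_k^2/V\xrightarrow{p}1$, and $D_k\xrightarrow{p}0$. The conditional distribution of $\hat Z_k$ converges to $F$ whenever $n_k^1/m\to1/2$. Markov's inequality and the conditional Chebyshev inequality now give (C4) and (C5).

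Suppose that a design-valid procedure has $\Pr(\Lambda\le\ell)\to1$, and fix $\epsilon>0$. Let $B$ contain all subgroups if $\Lambda>\ell$. Otherwise, let it contain those that are degenerate or have $se_k>(1+\epsilon)\sqrt V$. Then $E(\#B)/K\to0$. Applying (8) and continuity, and then letting $\epsilon\downarrow0$, gives

$$\liminf E\big[\Lambda\,1\{\Lambda\le\ell\}\big]\ge L_\alpha(F).$$

Hence, $\ell\ge L_\alpha(F)$. For our procedure, this inequality holds for every $\ell>L_\alpha(F)$. Together with (b), it implies $\Lambda\xrightarrow{p}L_\alpha(F)$. ∎

## D. Proof of Theorem 4

Translating $F$ does not change (7), so in D.1 to D.3 we take $F=N(0,\omega^2)$. Write $Z^*=2\zeta-Z=\zeta-\sqrt v\xi$. Under every $\Gamma\in\mathcal I(F)$, $Z^*$ also has distribution $F$.

### D.1. Part (a) and the lower bound in (b)

The rule $1\{|2u-x|\le z\omega\}$ covers $\zeta$ exactly when $|Z^*|\le z\omega$. It has coverage $1-\alpha$ and length $z\omega$, so $L_\alpha(F)\le z\omega$ for every $I^2$.

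For the lower bound, take the constant $v=\min(1,\omega^2/2)$ and $\zeta\sim N(0,\omega^2-v)$. Given $Z$, the variable $\zeta$ is normal with variance $\gamma^2=v(1-v/\omega^2)$. By the Neyman–Pearson lemma, the shortest rule with coverage $1-\alpha$ includes the points where this conditional density exceeds a constant. Its length is $2z\gamma$.

If $I^2\le1/2$, then $\omega^2\le2$ and $\gamma=\omega/2$, which proves (a). If $I^2>1/2$, then $v=1$ and $\gamma^2=I^2$.

### D.2. The upper bound in (b)

Write $w=I^2>1/2$ and $c=z'\sqrt w$, and consider the interval $wZ\pm c$. Given $(\zeta,v)$, let $d=c-(1-w)\zeta$. The probability that $\zeta>wZ+c$ equals the probability that a $N(d,w^2v)$ variable is negative.

For an independent standard normal $\xi'$, define

$$W=c-(1-w)Z,\qquad W'=W+\sqrt{2w-1}\,\xi'.$$

Both have conditional mean $d$. There are two cases.

- If $d\ge0$, the miss probability is at most $\Pr(W'<0\mid\zeta,v)$, because $W'$ has conditional variance $(1-w)^2v+2w-1\ge w^2v$.
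- If $d<0$, it is at most $\Pr(W<0\mid\zeta,v)$, because $W$ has conditional variance $(1-w)^2v\le w^2v$.

Unconditionally, $W\sim N(c,1-w)$ and $W'\sim N(c,w)$ under every $\Gamma\in\mathcal I(F)$. The probability of a miss on this side is thus at most

$$\Pr(W'<0\text{ or }W<0)\le\Pr(W'<0)+\Pr(W<0,\ \xi'>0)=\bar\Phi(z')+\tfrac12\bar\Phi\Big(z'\sqrt{\tfrac w{1-w}}\Big)=\frac\alpha2.$$

The other side is symmetric, so $L_\alpha(F)\le2z'\sqrt w$.

Now let $\alpha=.05$. For $1/2<w\le.615$, the bound $z\omega$ exceeds $2z\sqrt w$ by the factor $1/(2\sqrt{w(1-w)})<1.028$. For $w\ge.615$, the left side of the equation for $z'$, evaluated at 2.018, is at most

$$2\bar\Phi(2.018)+\bar\Phi(2.55)<.0437+.0054<.05.$$

Hence, $z'<2.018<1.03z$.

### D.3. The strict inequality in (b)

Let $\rho=1-2/\omega^2\in(0,1)$. For any real $s$ and any $\Gamma\in\mathcal I(F)$,

$$Ee^{s(Z-\rho Z^*)}=E\exp\Big\{s(1-\rho)\zeta+\tfrac12s^2(1-\rho)^2v+2\rho s^2v\Big\}\le e^{2\rho s^2}Ee^{s(1-\rho)Z}=e^{s^2\omega^2(1-\rho^2)/2}.$$

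Put $c_0=z\omega+1$. For $b>\rho c_0$, Chernoff's bound gives

$$\Pr(|Z|>b,\ |Z^*|\le c_0)\le\epsilon_b:=2\exp\left\{-\frac{(b-\rho c_0)^2}{2\omega^2(1-\rho^2)}\right\}.$$

Since $\rho>0$, we have $\epsilon_b=o(\bar\Phi(b/\omega))$ as $b\to\infty$.

For large $b$, choose $c$ with $2\bar\Phi(c/\omega)=\alpha-\epsilon_b$. Then $c=z\omega+O(\epsilon_b)\le c_0$. The rule $1\{|2u-x|\le c,\ |x|\le b\}$ has coverage at least $1-\alpha$ for every $\Gamma\in\mathcal I(F)$. Its expected length is $c[1-2\bar\Phi(b/\omega)]$, which is less than $z\omega$ for large $b$.

### D.4. Part (c)

In both settings,

$$X_k=\theta_k+\frac2m\sum_iG_{ik}(2T_i-1)e_i.$$

Given $\mathbf T$, these estimates are *iid* $N(\bar\theta,V\omega^2)$. In the balanced design, all probabilities in (5) are equal.

Under complete randomization, consider a panel with $N$ persons, of whom $N^1$ are treated. We have $N/n\to1/2$ and $(n/2-N^1)/(n-N)\xrightarrow{p}1/2$. Reversing one or two subgroups changes $N^1$ by at most $2m$, which is fixed. Taking ratios of consecutive binomial coefficients in Remark 1 shows that $P(\mathbf T^{(k)})/P(\mathbf T)$ and $P(\mathbf T^{(k,j)})/P(\mathbf T)$ tend to 1 in probability, uniformly in $k$ and $j$.

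In either setting, the law of large numbers now applies to (5). With probability tending to 1, its inequality holds for all $k$ at any fixed $q>\bar\theta+z\omega\sqrt V$, and fails for all $k$ at any fixed smaller $q$ below that limit. The lower cutoff is symmetric. Thus, $Q_k^\pm\xrightarrow{p}\bar\theta\pm z\omega\sqrt V$ uniformly in $k$, and the lengths $(Q_k^+-Q_k^-)/2$ converge uniformly in probability to $z\omega\sqrt V$. ∎
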